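# Left amenability and the limits of strong convergence for mean-demiclosed mappings in Hilbert spaces

Claude

*Autonomous unpublished manuscript*

**Abstract.** *Kondo's projection methods converge strongly to a common fixed point of two quasi-nonexpansive, mean-demiclosed mappings, whether or not they commute. We determine when the constant 1 in quasi-nonexpansiveness can be raised. Fix a countable semigroup and $K>1$. Consider its representations on a separable infinite-dimensional Hilbert space that have a common fixed point, expand distances to such points by a factor of at most $K$, and have mean-demiclosed generators with convex fixed point sets. An identity element need not act as the identity. A deterministic method that uses finitely many values of the mappings per step and always converges to a common fixed point exists if and only if the semigroup is left amenable. Otherwise, if a common fixed point is known to lie within distance $R$ of a given point, the optimal worst-case asymptotic error is exactly $R/2$.*

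2020 Mathematics Subject Classification: 47H09, 47H20, 43A07.

Keywords: mean-demiclosed mapping, common fixed point, shrinking projection method, amenable semigroup, lower bound.

## 1. Introduction

Throughout, $H$ is a separable real Hilbert space and $C$ is a nonempty closed convex subset of $H$. We write $P_C$ for the metric projection onto $C$, and $F(S)$ for the fixed point set of $S\colon C\to C$. Suppose that $F(S)\neq\emptyset$. Then $S$ is *quasi-nonexpansive* if $\|Sx-q\|\le\|x-q\|$ for all $x\in C$ and $q\in F(S)$. It is *mean-demiclosed* [11] if, for every bounded sequence $\{z_n\}$ in $C$, all weak cluster points of

$$Z_n=\frac1n\sum_{l=0}^{n-1}S^lz_n \tag{1.1}$$

belong to $F(S)$.

Nakajo and Takahashi [17] approximated fixed points of nonexpansive mappings in norm by the CQ method. Martinez-Yanes and Xu [16] added an Ishikawa step, and Takahashi, Takeuchi, and Kubota [21] introduced the shrinking projection method. Means of iterates had been used by Atsushiba and Takahashi [1] for two commuting mappings. In 2023, Kondo [12] brought these ideas together for mappings that may be discontinuous and may fail to commute. The following special case, already contained in [11], shows the form of his results.

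**Theorem 1.1** ([11, 12]). *Let $S,T\colon C\to C$ be quasi-nonexpansive and mean-demiclosed, with $F=F(S)\cap F(T)\ne\emptyset$. Given $u\in H$ and $x_1\in C_1=C$, put*

$$\begin{aligned}
y_n&=\frac13\Big(x_n+\frac1n\sum_{l=0}^{n-1}S^lx_n+\frac1n\sum_{l=0}^{n-1}T^lx_n\Big),\\
C_{n+1}&=\{h\in C_n:\|y_n-h\|\le\|x_n-h\|\},\qquad x_{n+1}=P_{C_{n+1}}u.
\end{aligned}$$

*Then $x_n\to P_Fu$.*

Further versions [13, 14] retain quasi-nonexpansiveness. Kim and Xu [10] and Nilsrakoo and Saejung [19] treat Lipschitz constants that exceed 1 but tend to 1. We ask whether *any* method can tolerate a fixed constant $K>1$, that is, the hypothesis

$$\|Wx-q\|\le K\|x-q\| \tag{1.2}$$

for every product $W$ of the given mappings and every common fixed point $q$.

The answer depends on the algebraic relations between the mappings. We encode these in a countable semigroup $\Sigma$, and consider its representations that have a common fixed point, satisfy (1.2), and have mean-demiclosed generators with convex fixed point sets. Methods are deterministic and use finitely many values of the mappings per step. They are otherwise arbitrary. We prove the following.

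* If $\Sigma$ is left amenable, one method converges strongly to the nearest common fixed point, however large $K$ is.
* If $\Sigma$ is not left amenable, $K>1$, and $C=H$ is infinite-dimensional, no method always converges to a common fixed point, even weakly. Given a bound $R$ on the distance from $u$ to the common fixed points, the optimal worst-case asymptotic error is $R/2$.

For example, when $K>1$, either of the relations $ST=TS$ and $TS=ST^2$ permits a convergent method, while $ST=T^2S$ does not. The lower bound already holds for pairs consisting of an orthogonal projection and an affine projection with Lipschitz constant arbitrarily close to 1. Thus Kondo's theorems can dispense with all relations between the mappings only because the constant is exactly 1.

Several ideas come from earlier work. Averaging an orbit against an invariant mean goes back to Day [5] and, for nonexpansive mappings in Hilbert spaces, to Takahashi [20]. Our example uses Day's action on the set of means. Gheysens and Monod [6] characterized amenable groups by the *existence* of fixed points for continuous affine actions on Hilbert spaces with a bounded orbit. Here existence is assumed, and amenability decides whether a fixed point can be *approximated*.

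The lower bound uses a resisting oracle in the manner of Nemirovsky and Yudin [18]. The closest impossibility results that we know concern infinite linear systems read entry by entry [2] and linear problems without access to the adjoint [3, 8].

Section 2 sets up the problem. Section 3 constructs the methods, and Section 4 proves the matching lower bound. Section 5 records the scope of the results.

## 2. Preliminaries

For a nonempty closed convex set $Q\subset H$, we write $d(u,Q)=\|u-P_Qu\|$ and recall that

$$\|u-P_Qu\|^2+\|P_Qu-h\|^2\le\|u-h\|^2\qquad(u\in H,\ h\in Q). \tag{2.1}$$

Let $\Sigma=\{s_1,s_2,\dots\}$ be a countable semigroup, listed with repetitions if it is finite. For $s\in\Sigma$ and $\varphi\in\ell^\infty(\Sigma)$, put $(\ell_s\varphi)(t)=\varphi(st)$. A *mean* is a positive linear functional $\mu$ on $\ell^\infty(\Sigma)$ with $\mu(1)=1$. The semigroup is *left amenable* if some mean satisfies $\mu\circ\ell_s=\mu$ for all $s$. Commutative semigroups and solvable groups are left amenable [4].

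A *representation* of $\Sigma$ on $C$ is a family $\mathcal T=\{T_s\}_{s\in\Sigma}$ of self-mappings of $C$ with $T_{st}=T_sT_t$. An identity element of $\Sigma$, if there is one, is not required to act as the identity mapping. We put $F=\bigcap_sF(T_s)$.

**Definition 2.1.** Let $K\ge1$. A representation is *$K$-admissible* if

* (A1) $F\neq\emptyset$, and $\|T_sx-q\|\le K\|x-q\|$ for all $s\in\Sigma$, $x\in C$, and $q\in F$;
* (A2) $\Sigma$ has a generating set $\Gamma$ such that $T_s$ is mean-demiclosed and $F(T_s)$ is convex for every $s\in\Gamma$.

Quasi-nonexpansive mappings have convex fixed point sets [9]. Hence every pair in Theorem 1.1 defines a 1-admissible representation of the free semigroup on two letters.

**Definition 2.2.** A *method* is a deterministic rule that requests values $T_sx$ and produces a sequence $\{x_n\}$ in $H$, each term after finitely many requests. Each request and each term may depend in any way on $C$, $\Sigma$, $K$, a given point $u\in H$, and the answers received so far. The rule has no other access to $\mathcal T$.

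No continuity or computability is required of the rule. The iterations in [12] are methods in this sense.

For $x\in C$, put

$$\omega_n(x)=\max_{i\le n}\|T_{s_i}x-x\|,\qquad \omega(x)=\sup_n\omega_n(x).$$

A method can find $\omega_n(x)$ with $n$ requests. By (A1),

$$\omega(x)\le(K+1)\|x-q\|\qquad(q\in F). \tag{2.2}$$

**Lemma 2.3.** *Let $\mathcal T$ be $K$-admissible. Then $F$ and the sets $F(T_s)$, $s\in\Gamma$, are closed and convex. If $\{y_n\}\subset C$ is bounded and $\omega_n(y_n)\to0$, all its weak cluster points lie in $F$. If also $\limsup_n\|y_n-u\|\le d(u,F)$, then $y_n\to P_Fu$.*

*Proof.* Let $s\in\Gamma$. Mean-demiclosedness, applied to a convergent sequence of fixed points, shows that $F(T_s)$ is closed. Since $F=\bigcap_{s\in\Gamma}F(T_s)$, the first assertion follows.

Suppose that $y_{n_j}\rightharpoonup v$. Passing to a further subsequence, we may assume that $s,s^2,\dots,s^j\in\{s_1,\dots,s_{n_j}\}$. Then

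$$\Big\|\frac1j\sum_{l=0}^{j-1}T_s^ly_{n_j}-y_{n_j}\Big\|\le\omega_{n_j}(y_{n_j})\to0,$$

so $v\in F(T_s)$. As $s\in\Gamma$ was arbitrary, $v\in F$.

Under the last hypothesis, $\|v-u\|\le d(u,F)$, and hence $v=P_Fu$. Thus $y_n-u\rightharpoonup P_Fu-u$, and the bound on the norms makes the convergence strong. □

**Example 2.4.** The semigroup $\langle s,t\mid ts=st^2\rangle$ is left amenable. Indeed,

$$s\cdot s^at^b=s^{a+1}t^b,\qquad t\cdot s^at^b=s^at^{b+2^a}.$$

The averages over $1\le a\le N$, $1\le b\le4^N$ are therefore asymptotically left invariant, and any weak\* cluster point of them is a left invariant mean.

The semigroup $\Sigma=\langle s,t\mid st=t^2s\rangle$ is not left amenable. It acts on $\mathbb Z$ by $s(x)=2x$ and $t(x)=x+1$, and parity shows that $s\Sigma$ and $ts\Sigma$ are disjoint. A left invariant mean would give mass one to each of these sets.

## 3. Projection methods

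When $K>1$, the sets $C_n$ of Theorem 1.1 need not contain $F$. We replace the half-spaces by balls, and withdraw a ball when later evaluations fail to support it. The next lemma is the only place where an invariant mean is used.

**Lemma 3.1.** *Let $\Sigma$ be left amenable and let $\mathcal T$ be $K$-admissible. For every $w\in H$ and every bounded sequence $\{y_n\}$ in $C$,*

$$d(w,F)\le\liminf_n\big(\|y_n-w\|+\omega_n(y_n)\big). \tag{3.1}$$

*In particular, $d(x,F)\le\omega(x)$ for all $x\in C$.*

*Proof.* Denote the right side of (3.1) by $r$. The set $B=\{T_ty_n:t\in\Sigma,\ n\in\mathbb N\}$ is invariant under $\mathcal T$, and it is bounded by (A1). By a diagonal argument, choose a subsequence that realizes the lower limit and along which $T_ty_n$ converges weakly for every $t$. Call the limit $y(t)$. Then $\|y(t)-w\|\le r$.

Let $\mu$ be a left invariant mean, and define $b\in H$ by

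$$\langle b,h\rangle=\mu\big(t\mapsto\langle y(t),h\rangle\big)\qquad(h\in H).$$

We have $\|b-w\|\le r$, so it suffices to show that $b\in F(T_s)$ for each $s\in\Gamma$.

Put $b'=P_{F(T_s)}b$, $h=b-b'$, and

$$\sigma_m=\sup_{z\in B}\Big\langle\frac1m\sum_{l=0}^{m-1}T_s^lz,\ h\Big\rangle.$$

Choose $z_m\in B$ attaining this supremum within $1/m$. The corresponding means are bounded, and their weak cluster points lie in $F(T_s)$. On that set, $\langle\cdot,h\rangle\le\langle b',h\rangle$. Hence $\limsup_m\sigma_m\le\langle b',h\rangle$.

On the other hand, taking $z=T_ty_n$ and passing to the limit along our subsequence gives

$$\frac1m\sum_{l=0}^{m-1}\langle y(s^lt),h\rangle\le\sigma_m\qquad(t\in\Sigma),$$

where $s^0t=t$. Applying $\mu$, we obtain $\langle b,h\rangle\le\sigma_m$ for all $m$. Therefore $\|h\|^2=\langle b-b',h\rangle\le0$, as required.

For the last assertion, take $y_n=w=x$. □

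**Theorem 3.2.** *Let $\Sigma$ be a countable semigroup, $K\ge1$, and $u\in H$. Assume that $\Sigma$ is left amenable, or that $K=1$, or that $\dim H<\infty$. Then there is a method such that $x_n\to P_Fu$ for every $K$-admissible representation of $\Sigma$ on $C$. In the left amenable case, the method does not depend on $K$.*

*Proof.* Write $\widehat u=P_Fu$ and $D=d(u,F)$.

*Case 1: $\Sigma$ is left amenable.* Fix a dense sequence $\{c_j\}$ in $C$, and put

$$\Phi_n(x)=\|x-u\|+2\omega_n(x),\qquad \Phi(x)=\sup_n\Phi_n(x).$$

Enumerate the triples $(i,m,k)\in\mathbb N^3$. To each triple assign the closed ball with center $c_i$ and radius

$$\frac1k+\sqrt{\frac2k\Big(\|c_i-u\|+\frac1k\Big)}. \tag{3.2}$$

Call the triple *active at step $n$* if

$$\Phi_n(c_i)\le\Phi_m(c_j)+\frac1k\qquad(j=1,\dots,n). \tag{3.3}$$

At step $n$, start from $C$ and run through the first $n$ triples in order. For each active one, intersect the current set with its ball, unless the intersection is empty. Let $C_n$ be the resulting set, and put $x_n=P_{C_n}u$. This requires finitely many requests.

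Put $D_m=\inf_j\Phi_m(c_j)$. Approximating $\widehat u$ by points $c_j$ and using (2.2), we find

$$D_m\le\inf_j\Phi(c_j)\le D.$$

Choose $y_m\in\{c_j\}$ with $\Phi_m(y_m)\le D_m+1/m$. This sequence is bounded, so Lemma 3.1 with $w=u$ gives $D_m\to D$.

A triple that fails (3.3) at one step fails it at all later steps. Call a triple *permanent* if it never fails, that is, if $\Phi(c_i)\le D_m+1/k$. For every $k$, we can choose $i$ and $m$ with

$$\Phi(c_i)\le D+\frac1{2k},\qquad D_m\ge D-\frac1{2k}.$$

This triple is permanent, and $\|c_i-u\|\le D+1$. Hence there are permanent triples with arbitrarily small radii.

We claim that the ball of every permanent triple contains $\widehat u$. Let $q=P_Fc_i$. By Lemma 3.1, $\|c_i-q\|\le\omega(c_i)$, so

$$\|q-u\|+\|c_i-q\|\le\|c_i-u\|+2\|c_i-q\|\le\Phi(c_i)\le D+\frac1k.$$

Since $\|q-u\|\ge D$, both $\|c_i-q\|$ and $\|q-u\|-D$ are at most $1/k$. By (2.1),

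$$\|q-\widehat u\|^2\le\|q-u\|^2-D^2\le\frac2k\|q-u\|\le\frac2k\Big(\|c_i-u\|+\frac1k\Big).$$

Comparison with (3.2) proves the claim.

Now fix a permanent triple, with position $N$ and radius $\varrho$. For all large $n$, the active triples among the first $N$ are exactly the permanent ones. Their balls all contain $\widehat u$, so none of them is skipped in forming $C_n$. Thus $\|x_n-\widehat u\|\le2\varrho$ for all large $n$. As $\varrho$ can be arbitrarily small, $x_n\to\widehat u$.

*Case 2: $K=1$.* We follow the shrinking projection argument of [12, 21]. Put $C_1=C$, $x_n=P_{C_n}u$, and

$$C_{n+1}=\{h\in C_n:\|T_{s_i}x_n-h\|\le\|x_n-h\|\text{ for all }i\le n\}.$$

These sets are closed and convex and contain $F$. Hence $\|x_n-u\|$ is nondecreasing and at most $D$, and (2.1) gives $x_{n+1}-x_n\to0$. Since $x_{n+1}\in C_{n+1}$, we have $\omega_n(x_n)\le2\|x_{n+1}-x_n\|$. Lemma 2.3 applies.

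*Case 3: $\dim H<\infty$.* Let $x_n$ minimize $\|x-u\|+n\omega_n(x)$ over a finite $n^{-2}$-net in $\{x\in C:\|x-P_Cu\|\le n\}$. By (2.2), the minimum is at most $D+n^{-2}+(K+1)/n$ for large $n$. Lemma 2.3 applies again. □

The selection rule in Case 1 is modeled on identification by enumeration [7] and on Lepskii's comparison of estimates [15].

**Corollary 3.3.** *Let $S,T\colon C\to C$ be commuting mean-demiclosed mappings with convex fixed point sets and $F=F(S)\cap F(T)\neq\emptyset$. Suppose that, for some $K\geq 1$,*

$$\max\{\|S^nx-q\|,\|T^nx-q\|\}\le K\|x-q\|\qquad(n\in\mathbb N,\ x\in C,\ q\in F).$$

*Then the method of Case 1, for the free commutative semigroup on two letters, converges strongly to $P_Fu$.*

*Proof.* The mappings $S^aT^b$ with $a+b\ge1$ form a $K^2$-admissible representation. □

Without amenability, one can still halve a known bound on the error.

**Theorem 3.4.** *Let $\Sigma$ be a countable semigroup, $u\in H$, and $R>0$. There is a method such that*

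$$\limsup_n d(x_n,F)\le R/2$$

*for every $K\ge1$ and every $K$-admissible representation on $C$ with $d(u,F)\le R$.*

*Proof.* Let $y_n$ be the first term of a fixed dense sequence in $C$ that satisfies $\|y_n-u\|<R+1/n$ and $\omega_n(y_n)<1/n$. Such a term exists by (2.2). Put $x_n=(u+y_n)/2$.

By Lemma 2.3, every subsequence of $\{y_n\}$ has a further subsequence that converges weakly to some $v\in F$. Along it,

$$\|x_n-v\|^2=\tfrac14\|y_n-u\|^2+\langle u-v,y_n-v\rangle\le\tfrac14R^2+o(1).$$

The assertion follows. □

## 4. Lower bounds for arbitrary methods

In this section $H$ is infinite-dimensional. After a translation, we may take $u=0$.

By repeating terms and inserting unused requests, we may assume that a method works in rounds. In round $n$, it names $x_n$ and makes one request, both determined by the first $n-1$ answers. This changes neither limits nor upper limits. We extend the rule arbitrarily to lists of answers for which it was not defined.

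Let $E$ be a separable infinite-dimensional Hilbert space. For $\varepsilon>0$, let $\mathcal A_\varepsilon$ be the set of affine $\varepsilon$-Lipschitz mappings $f\colon E\to E$ with exactly one zero, denoted by $p$. We begin with methods that request values of $f$ and produce a sequence in $E$.

**Lemma 4.1.** *For every $\varepsilon>0$ and every such method, the following hold.*

1. *If $0<\rho<R/2$, there is $f\in\mathcal A_\varepsilon$ with $\|p\|\le R$ and $\limsup_n\|x_n-p\|\ge\rho$.*
2. *There is $f\in\mathcal A_\varepsilon$ for which $\{x_n\}$ does not converge weakly to $p$.*

*Proof.* Fix numbers $\delta>0$ and $r_k\ge\delta$, $k\in\mathbb N$, to be specified at the end. Let $\{g_j\}_{j\ge0}$ be an orthonormal basis of $E$, and put $\eta_j=\varepsilon\delta\,4^{-j}/8$. While answering the requests, we construct a tree with root $0$ and a mapping

$$f(x)=\eta_0g_0+Ax,$$

where $A$ is linear.

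To *attach a vertex to $i$* means to take the first unused $j\in\mathbb N$, make it a child of $i$, choose a unit vector $e_j$ orthogonal to $e_1,\dots,e_{j-1}$, and set

$$Ae_j=\frac{\eta_jg_j-\eta_ig_i}{\lambda_j}. \tag{4.1}$$

The new vertex is either *short*, with $\lambda_j=\delta2^{-i-1}$, or *long*, with $\lambda_j=r_k$ for the current value of a counter $k$.

We keep track of three vertices $a,m,b$. Start with $k=1$ and $a=0$. Attach a long vertex to $a$, and call it both $m$ and $b$. In round $n$, the method names $x_n$ and requests $f(q_n)$. We respond in two steps.

* Attach two short vertices to $b$. Choose their vectors so that the span of all $e_j$ chosen so far contains $q_n$ and $g_{n-1}$. Then (4.1) determines $f(q_n)$, and we return this value. These two vertices will remain leaves.
* If $\langle x_n,e_m\rangle<r_k/2$, attach one more short vertex to $b$ and make it the new $b$. Otherwise *restart*: attach a short vertex to $a$ and make it the new $a$, increase $k$ by one, attach a long vertex to the new $a$, and call it both $m$ and $b$.

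After all rounds, $\{e_j\}$ is an orthonormal basis of $E$. Every vertex has at most three children. If $j$ is a child of $i$, then $\lambda_j\ge\delta2^{-i-1}$, so $\|Ae_j\|\le\varepsilon2^{-i-1}$. Consequently,

$$\sum_j\|Ae_j\|^2\le3\varepsilon^2\sum_{i\ge0}4^{-i-1}=\varepsilon^2.$$

Thus $A$ extends to a linear operator on $E$ with $\|A\|\le\varepsilon$. The resulting $f$ agrees with all our answers, so the method produces the same $\{x_n\}$ when it is run on $f$.

We next find the zeros of $f$. Write $x=\sum_{j\ge1}\theta_j\lambda_je_j$ and put $\theta_0=1$. By (4.1),

$$\langle f(x),g_i\rangle=\eta_i\Big(\theta_i-\sum_{j\text{ a child of }i}\theta_j\Big). \tag{4.2}$$

The tree has exactly one infinite path from the root. If there are infinitely many restarts, it consists of the successive vertices $a$. Otherwise it follows these to the last $a$, passes to the last $m$, and continues through the subsequent vertices $b$. In both cases, every vertex off this path has finitely many descendants.

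Suppose that $f(x)=0$. Induction from the leaves in (4.2) gives $\theta_j=0$ off the path. Induction from the root then gives $\theta_j=1$ on the path. Conversely, these values make (4.2) vanish for every $i$.

The path contains at most one long vertex. Its short vertices have distinct parents, so the sum of their $\lambda_j^2$ is at most $\delta^2$. Hence

$$p=\sum_{j\ge1\text{ on the path}}\lambda_je_j$$

belongs to $E$ and is the only zero of $f$. There are two possibilities.

(a) *There are finitely many restarts.* For the final values of $k$ and $m$, we have $\|p\|^2\le r_k^2+\delta^2$ and $\langle p,e_m\rangle=r_k$. Hence $\langle p-x_n,e_m\rangle>r_k/2$ for all large $n$.

(b) *There are infinitely many restarts.* Then $\|p\|\le\delta$, and $p\perp e_j$ for every long vertex $j$. If the $k$th restart occurs in round $n_k$, then $\|x_{n_k}-p\|\ge r_k/2$.

For assertion 1, take $r_k=2\rho$ and $\delta=\min\{2\rho,\sqrt{R^2-4\rho^2}\}$. For assertion 2, take $r_k=k$ and $\delta=1$. Weak convergence to $p$ then fails directly in case (a), and $\{x_n\}$ is unbounded in case (b). □

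Consider a class of representations, each with exactly one common fixed point. We call it *hard* if, for every method, assertions 1 and 2 of Lemma 4.1 hold with a member of the class in place of $f$ and its common fixed point in place of $p$.

All our lower bounds use the following reduction. Write $H=E\oplus Y$. Suppose that each $f\in\mathcal A_\varepsilon$ yields a member of the class, on a domain independent of $f$, such that

$$F=\{(p,0)\},\qquad T_s(x,y)\text{ is determined by }s,\ x,\ y,\text{ and }f(x). \tag{4.3}$$

Then the class is hard. Indeed, each request for $T_s(x,y)$ can be answered by one request for $f(x)$, and Lemma 4.1 applies to the $E$-components of the terms produced.

**Theorem 4.2.** *Let $\Sigma$ be a countable semigroup that is not left amenable, and let $K>1$. Consider the $K$-admissible representations of $\Sigma$ on $H$ that have exactly one common fixed point and in which every $T_s$ is continuous and mean-demiclosed with $F(T_s)$ convex. This class is hard.*

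*Proof.* Put $\varepsilon=\sqrt{K-1}$. We first construct a narrow cone on which $\Sigma$ acts with the apex as its only common fixed point.

The set of means is weak\* compact and contains no left invariant mean. Hence there is a finite subset $\Psi$ of the unit ball of $\ell^\infty(\Sigma)$ such that no mean satisfies

$$\mu(\ell_s\varphi)=\mu(\varphi)\qquad(s\in\Sigma,\ \varphi\in\Psi). \tag{4.4}$$

List the members of $\Psi$ and all their left translates as $\varphi_1,\varphi_2,\dots$, allowing repetitions. Let $Y=\mathbb R\oplus\ell^2$, and denote its first coordinate by $\tau$. For a positive linear functional $\mu$ on $\ell^\infty(\Sigma)$, define

$$J\mu=\Big(\mu(1),\ \big(\varepsilon2^{-j}\mu(\varphi_j)\big)_{j\ge1}\Big)\in Y.$$

The range $V$ of $J$ is a convex cone, and

$$0\le\tau(v)\le\|v\|\le\sqrt K\,\tau(v)\qquad(v\in V). \tag{4.5}$$

For each $c>0$, the mapping $J$ is weak\*-to-norm continuous on the weak\* compact set $\{\mu\ge0:\mu(1)\le c\}$. Thus $V\cap\{\tau\le c\}$ is compact. In particular, $V$ is closed.

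Define $L_s\colon V\to V$ by $L_s(J\mu)=J(\mu\circ\ell_s)$. The list $\{\varphi_j\}$ is closed under left translation, so each coordinate of $L_sv$ is a fixed multiple of one coordinate of $v$. Therefore $L_s$ is well defined, affine, and coordinatewise continuous. It preserves $\tau$, so the compactness just noted makes it norm continuous. From $\ell_t\ell_s=\ell_{st}$ we obtain $L_sL_t=L_{st}$.

A nonzero common fixed point of the $L_s$ would, after normalization, come from a mean satisfying (4.4). Hence $0$ is their only common fixed point.

Now let $f\in\mathcal A_\varepsilon$. We remove the tip of the cone above each point $x\ne p$ by setting

$$\Omega=\{(x,v)\in E\times V:\tau(v)\ge\|f(x)\|\}.$$

This set is closed, convex, and invariant under each $I\times L_s$. Fix $v_0\in V$ with $\tau(v_0)=1$, and define on $H=E\oplus Y$

$$\begin{aligned}
\Pi(x,y)&=\Big(x,\ P_Vy+\max\big\{0,\|f(x)\|-\tau(P_Vy)\big\}\,v_0\Big),\\
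T_s&=(I\times L_s)\,\Pi.
\end{aligned}$$

The mapping $\Pi$ is a continuous retraction onto $\Omega$ and is bounded on bounded sets. It follows that each $T_s$ is continuous, that $T_sT_t=T_{st}$, and that

$$F(T_s)=\{(x,v)\in\Omega:L_sv=v\}.$$

This set is convex. A common fixed point has $v=0$, and hence $f(x)=0$. Thus (4.3) holds.

To verify (A1), observe that the value of $\tau$ on the second component of $T_s(x,y)$ is

$$\max\{\tau(P_Vy),\|f(x)\|\}\le\max\{\|y\|,\varepsilon\|x-p\|\}.$$

By (4.5) and the inequality $1+K\varepsilon^2\le K^2$,

$$\begin{aligned}
\|T_s(x,y)-(p,0)\|^2&\le\|x-p\|^2+K\big(\|y\|^2+\varepsilon^2\|x-p\|^2\big)\\
&\le K^2\|(x,y)-(p,0)\|^2.
\end{aligned} \tag{4.6}$$

It remains to prove mean-demiclosedness. Let $\{z_n\}$ be bounded, write $\Pi z_n=(\xi_n,v_n)$, and put $\bar v_n=\frac1n\sum_{l=0}^{n-1}L_s^lv_n$. The means (1.1) for $T_s$ satisfy

$$Z_n=(\xi_n,\bar v_n)+\frac{z_n-\Pi z_n}{n}.$$

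Moreover, $(\xi_n,\bar v_n)\in\Omega$, and

$$L_s\bar v_n-\bar v_n=\frac{L_s^nv_n-v_n}{n}\to0.$$

Suppose that $Z_{n_j}\rightharpoonup(\xi,v)$. Since $\Omega$ is weakly closed, $(\xi,v)\in\Omega$. Bounded subsets of $V$ are relatively compact, so $\bar v_{n_j}\to v$ in norm. Hence $L_sv=v$, and $(\xi,v)\in F(T_s)$. □

Theorems 3.2, 3.4, and 4.2 together give the characterization announced in the introduction.

**Corollary 4.3.** *Let $H$ be separable and infinite-dimensional, let $\Sigma$ be a countable semigroup, and let $K>1$ and $u\in H$. The following are equivalent.*

1. *$\Sigma$ is left amenable.*
2. *Some method converges strongly to $P_Fu$ for every $K$-admissible representation of $\Sigma$ on $H$.*
3. *Some method converges weakly to a point of $F$ for every such representation.*

*Moreover, for all $K\ge1$ and $R>0$,*

$$\inf_{\text{methods}}\ \sup_{\mathcal T}\ \limsup_{n\to\infty}d(x_n,F)=
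\begin{cases}0&\text{if $K=1$ or $\Sigma$ is left amenable},\\ R/2&\text{otherwise},\end{cases}$$

*where $\mathcal T$ ranges over the $K$-admissible representations on $H$ with $d(u,F)\le R$.*

We add three complements. The first shows that the constant 1 in Kondo's setting cannot be raised even for affine projections.

**Proposition 4.4.** *Let $K>1$. Consider the pairs $(S,T)$ on $H$ with exactly one common fixed point, where $T$ is an orthogonal projection, $S$ is affine and $K$-Lipschitz, $S^2=ST=S$, and $TS=T$. These pairs define $K$-admissible representations, and they form a hard class.*

*Proof.* Every product equals $S$ or $T$, which gives (A1). The fixed point sets are closed affine subspaces. The means (1.1) equal $Sz_n+(z_n-Sz_n)/n$, where $Sz_n\in F(S)$. Hence $S$ is mean-demiclosed, and the same argument applies to $T$.

Let $\varepsilon=\sqrt{K^2-1}$. For $f\in\mathcal A_\varepsilon$, define on $E\oplus E$

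$$S(x,y)=(x,f(x)),\qquad T(x,y)=(x,0).$$

This pair belongs to the class and satisfies (4.3). □

Second, the constant in (A1) cannot be allowed to grow, however slowly, even for a single mapping.

**Proposition 4.5.** *Let $1<K_1\le K_2\le\cdots$ and $K_n\to\infty$. Consider the affine mean-demiclosed mappings $S\colon H\to H$ with exactly one fixed point such that $S^n$ is $K_n$-Lipschitz for every $n$. The representations $\{S^n\}_{n\ge1}$ form a hard class.*

*Proof.* Choose $N_j\in\mathbb N$ with $K_{N_j}\ge j$, and put $a_j=2^{-j}/N_j$ and $\varepsilon=(1-1/K_1)/2$. For $f\in\mathcal A_\varepsilon$, define on $E\oplus\ell^2(E)$

$$S\big(x,(y_j)\big)=\Big(x,\ \big((1-a_j)y_j+a_jf(x)\big)_j\Big).$$

At a fixed point, $y_j=f(x)$ for every $j$. Square summability forces $f(x)=0$ and $y=0$. The formula for $S^n$ is obtained by replacing $a_j$ with $1-(1-a_j)^n$. Hence (4.3) holds, and $S^n$ is $(1+\varepsilon\kappa_n)$-Lipschitz, where

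$$\kappa_n^2=\sum_j\min\{1,na_j\}^2.$$

At most $K_n$ indices satisfy $N_j\le n$, and every other index contributes at most $4^{-j}$. Thus $\kappa_n^2\le K_n+1$, and

$$1+\varepsilon\kappa_n\le K_n/K_1+2\varepsilon K_n=K_n.$$

Also $\kappa_n^2\le n\sum_ja_j\le n$. For bounded $\{z_n\}$, we therefore have $Z_n-SZ_n=(z_n-S^nz_n)/n\to0$. Since $S$ is weakly continuous, it is mean-demiclosed. □

Third, if $\Sigma$ is a group, its identity acts in Theorem 4.2 as the retraction $\Pi$. For torsion-free groups this can be avoided if continuity is given up.

**Proposition 4.6.** *Let $\Sigma$ be a countable torsion-free group that is not amenable, and let $K>1$. There is a closed convex cone $C\subset H$ such that the $K$-admissible actions of $\Sigma$ by bijections of $C$ with exactly one common fixed point form a hard class.*

*Proof.* Keep the notation of Theorem 4.2, and put $C=E\times V$. List $\Sigma$ without repetitions as $t_0,t_1,\dots$, where $t_0$ is the identity. For $j\ge1$, put

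$$B_{t_j}=\{\theta L_{t_j}v_0:1-2^{-j}\le\theta<1-2^{-j-1}\}.$$

Let $B_{t_0}$ be the rest of $V\cap\{\tau<1\}$. These sets are disjoint, and each has the cardinality of the continuum.

Choose bijections $\beta_t\colon B_{t_0}\to B_t$, and put $\alpha_s=\beta_{st}\beta_t^{-1}$ on $B_t$. This defines a free action on $V\cap\{\tau<1\}$. By (4.5), each point of $B_{t_j}$, $j\ge0$, is within $2^{1-j}\sqrt K$ of $L_{t_j}v_0$. For $s\neq t_0$, the elements $s^lt$ are distinct, so

$$\sum_{l\ge0}\|\alpha_s^lv-L_s^lL_tv_0\|\le4\sqrt K\qquad(v\in B_t). \tag{4.7}$$

Define $\widetilde T_s=T_s$ on $\Omega$, and

$$\widetilde T_s(x,v)=\Big(x,\ \|f(x)\|\,\alpha_s\big(v/\|f(x)\|\big)\Big)\qquad\text{on }C\setminus\Omega.$$

This is an action by bijections. Off $\Omega$, the second component has $\tau<\|f(x)\|$, so (4.6) remains valid. For $s\ne t_0$, we have $F(\widetilde T_s)=F(T_s)$. Hence (4.3) holds.

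Let $s\ne t_0$, $(x,v)\in C\setminus\Omega$, and $v/\|f(x)\|\in B_t$. By (4.7), the $n$th mean of $(x,v)$ under $\widetilde T_s$ is within $4\sqrt K\|f(x)\|/n$ of the $n$th mean of $(x,\|f(x)\|L_tv_0)$ under $T_s$. The latter starting point stays bounded when $(x,v)$ does. Thus $\widetilde T_s$ inherits mean-demiclosedness from $T_s$, and (A2) follows. □

## 5. Concluding Remarks

For $K$-admissible representations on a separable infinite-dimensional Hilbert space, the relations between the mappings are irrelevant when $K=1$, as in Kondo's theorems. For every $K>1$, left amenability is exactly the condition under which a convergent method exists. When it fails, the optimal error jumps from $0$ to $R/2$ and is the same for all $K>1$.

The method for left amenable semigroups searches a dense sequence, and no rate of convergence is claimed for it. The lower bounds concern deterministic methods on the whole space, or on the cone of Proposition 4.6. Condition (A1) refers only to common fixed points, and the mappings in Theorem 4.2, unlike those in Proposition 4.4, are not claimed to be $K$-Lipschitz. We have not determined whether randomization helps, or whether Proposition 4.6 extends to all countable nonamenable groups.
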